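# The Price of Hard Clustering with Gromov-Wasserstein

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Assel et al. proved that Gromov-Wasserstein (GW) clustering with the quadratic loss is solved by an extreme coupling, under a convexity assumption that covers semidefinite affinity matrices. We measure what is lost without this assumption. When cluster proportions are prescribed, the best extreme coupling is within a factor $\rho_\star=1.2542\ldots$ of the optimal cost for every real matrix, and a four-node example attains this factor. The same constant is exact for GW-PCA in every embedding dimension. When proportions are free, a linear-time rounding returns a hard clustering with the same guarantee in expectation. No factor below $1.152$ is possible there, and the exact value remains open. For the Kullback-Leibler loss, with nonnegative inputs and an unconstrained target matrix, the worst-case factor is exactly $2$ in both settings.

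## 1 Introduction

A dataset described by pairwise affinities can be summarized by the closest small graph in the GW sense [3, 4, 5]. The resulting coupling assigns samples to prototypes, but it may split a sample among several of them. Van Assel, Vincent-Cuaz, Vayer, Flamary and Courty [1] base their model for joint clustering and dimensionality reduction (DR) on the fact that splitting is unnecessary for semidefinite affinities and the quadratic loss. Adjacency matrices, Isomap kernels and directed networks need not satisfy their assumption, and neighbor embeddings use a different loss. We ask how much a hard clustering can lose in such cases.

**Contributions.** We study the *gap*, which is the cost of the best extreme coupling divided by the cost of the best coupling. Table 1 lists our results. In Section 2 we find the exact worst-case gap for prescribed proportions, through a sharp Jensen-type inequality for compressions of indefinite matrices. In Section 3 we transfer the upper bound to free proportions and treat the Kullback-Leibler (KL) loss. Section 4 contains the lower-bound examples. One of them shows that a single, arbitrarily small negative eigenvalue can rule out hard optima. The upper bounds are proved in the appendices.

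*Table 1: Worst-case gap over all sizes, weights and input matrices.*

| Objective | Prescribed proportions | Free proportions |
|---|---|---|
| Quadratic, under the assumption of [1] | $1$ [1, Cor. 1] | $1$ [1, Thm. 1] |
| Quadratic, any real matrix | **exactly $\rho_\star$** | in $[1.152,\rho_\star]$ |
| GW-PCA, any real matrix, any $d\ge1$ | **exactly $\rho_\star$** | in $[1.152,\rho_\star]$ |
| KL, any nonnegative matrix, unconstrained target | **exactly $2$** | **exactly $2$** |

## 2 Clustering Indefinite Matrices via Approximate Concavity

**Gromov-Wasserstein clustering.** Let $C\in\mathbb R^{N\times N}$, and let $h\in\mathbb R^N$ be a probability vector with positive entries. The couplings with free and with prescribed proportions form the polytopes
$$\mathcal U_n(h)=\{T\in\mathbb R_+^{N\times n}:T\mathbf 1=h\},\qquad \mathcal U(h,\bar h)=\{T\in\mathcal U_n(h):T^\top\mathbf 1=\bar h\}.$$
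The extreme points of $\mathcal U_n(h)$ are the *hard* couplings, which have one nonzero entry per row. Those of $\mathcal U(h,\bar h)$ need not be hard. They are exactly the balanced hard couplings when $h,\bar h$ are uniform and $n$ divides $N$.

For a loss $L$, write $\mathcal E_L(\bar C,T)=\sum_{ijkl}L(C_{ij},\bar C_{kl})T_{ik}T_{jl}$. With $L_2(x,y)=(x-y)^2$ and $L_{\rm KL}(x,y)=x\log(x/y)-x+y$, define
$$\mathcal F(T)=\min_{\bar C}\mathcal E_{L_2}(\bar C,T),\qquad \mathcal F_d(T)=\min_{Z\in\mathbb R^{n\times d}}\mathcal E_{L_2}(ZZ^\top,T),\qquad \mathcal F_{\rm KL}(T)=\min_{\bar C\ge0}\mathcal E_{L_{\rm KL}}(\bar C,T).$$
The last objective requires $C\ge 0$ entrywise, with $L_{\rm KL}(0,y)=y$ and $L_{\rm KL}(x,0)=\infty$ for $x>0$. Minimizing $\mathcal F$ is the GW barycenter problem, called semi-relaxed on $\mathcal U_n(h)$. Minimizing $\mathcal F_d$ is the GW-PCA model of [1].

It is shown in [1] that $\mathcal F$ is concave on both polytopes if $U\mapsto\operatorname{vec}(U)^\top(C\otimes C)\operatorname{vec}(U)$ is convex on $\mathcal U(h,h)$. The gap is then $1$ (we set $0/0=1$).

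**Couplings as contractions.** Throughout, $\|\cdot\|$ is the Frobenius norm, a contraction is a matrix of operator norm at most one, and random variables take finitely many values. With $D_h=\operatorname{diag}(h)$ and $\bar h=T^\top\mathbf 1$, put
$$G=D_h^{1/2}CD_h^{1/2},\qquad W_T=D_h^{-1/2}TD_{\bar h}^{-1/2},$$
where an empty cluster gives a zero column. By Cauchy-Schwarz, $W_T$ is a contraction. Setting $B=D_{\bar h}^{1/2}\bar CD_{\bar h}^{1/2}$ gives $\mathcal E_{L_2}=\|G\|^2-2\langle W_T^\top GW_T,B\rangle+\|B\|^2$. Therefore
$$\mathcal F(T)=\|G\|^2-f(W_T),\qquad \mathcal F_d(T)=\|G\|^2-f_d(W_T),\tag{1}$$
where
$$f(M)=\|M^\top GM\|^2,\qquad f_d(M)=\max_{B\succeq0,\ \operatorname{rk}B\le d}\ 2\langle M^\top GM,B\rangle-\|B\|^2 .$$
Empty clusters are harmless, since zeroing the corresponding rows and columns of $B$ keeps it feasible and does not lower the last objective.

**The constant.** Consider the equation
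$$\frac1{t(2-t)^2}=1+\frac{\sqrt{t(1-t)}}{2-t},\qquad 0<t\le\tfrac12 .\tag{2}$$
The left side decreases and the right side increases. They equal $1.270\ldots$ and $1.252\ldots$ at $t=0.26$, and $1.237\ldots$ and $1.256\ldots$ at $t=0.27$. So there is a unique solution $t_\star$. We call the common value $\rho_\star$ and set $\delta=\rho_\star-1$. Numerically, $t_\star\approx0.26479$ and $\rho_\star\approx1.25428$. The only estimates used in the proofs are
$$0.26<t_\star<0.27,\qquad 0.25<\delta<0.26.\tag{3}$$
We will need the cubic
$$\psi(t)=(2-t)(\delta^2+\rho_\star t^2)-t=\delta(2-t)(\delta+t^2)-t(1-t)^2 .$$
Equation (2) gives $\delta^2+\rho_\star t_\star^2=t_\star/(2-t_\star)$ and $\rho_\star t_\star(2-t_\star)=1/(2-t_\star)$. Hence
$$\psi(t_\star)=\psi'(t_\star)=0.\tag{4}$$

**Theorem 1.** *Let $\mathcal G$ be $\mathcal F$, or $\mathcal F_d$ for some $d\ge1$.*

*(i) For every real matrix $C$ and every random $\widehat T\in\mathcal U(h,\bar h)$, we have $\mathbb E\,\mathcal G(\widehat T)\le\rho_\star\,\mathcal G(\mathbb E\widehat T)$. In particular, the gap of $\mathcal G$ on $\mathcal U(h,\bar h)$ is at most $\rho_\star$.*

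*(ii) The gap equals $\rho_\star$ on an instance with $N=4$, $n=2$ and $C$ symmetric of rank two.*

*(iii) For every even $n$, there is an instance with $N=4n$ and uniform $h,\bar h$ on which the gap of $\mathcal F$ is at least $400/319=1.2539\ldots$*

Thus [1, Corollary 1] holds for all matrices up to the factor $\rho_\star$, and up to no smaller factor. By (iii), the gap does not vanish on large graphs, and restricting to balanced partitions changes the constant by less than $0.0004$.

To prove (i), we place a convex function between $\rho_\star f-\delta\|G\|^2$ at the mean and $f$ on all contractions. The difficulty is that the positive and negative parts of $G$ cancel each other after compression, and the compressed parts need not commute.

## 3 Free Proportions and the Kullback-Leibler Loss

**Semi-relaxed clustering.** On $\mathcal U_n(h)$ the map $T\mapsto W_T$ is no longer linear, and the Jensen inequality of Theorem 1(i) fails. Its sharp constant for $\mathcal F$ becomes $4/3$. We nevertheless recover $\rho_\star$, using a rounding that does not preserve the mean of $T$.

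**Theorem 2.** *Let $\mathcal G$ be $\mathcal F$, or $\mathcal F_d$ for some $d\ge1$.*

*(i) For each $T\in\mathcal U_n(h)$ there is a random hard coupling $\widehat T$, whose law depends only on $T$, such that $\mathbb E\,\mathcal G(\widehat T)\le\rho_\star\,\mathcal G(T)$ for every real matrix $C$. If $C\succeq0$, the factor $\rho_\star$ can be replaced by $1$.*

*(ii) The gap of $\mathcal G$ on $\mathcal U_n(h)$ exceeds $1.152$ on a symmetric instance with $N=3$ and $n=2$. For every $y\in(0,\frac12]$, there is an instance with no hard optimum in which $G$ has spectrum $\{1,0,-y\}$.*

*(iii) For every real matrix $C$ and every random $\widehat T\in\mathcal U_n(h)$, we have $\mathbb E\,\mathcal F(\widehat T)\le\frac43\,\mathcal F(\mathbb E\widehat T)$. The constant $\frac43$ is attained.*

**Computation.** The rounding in (i) is explicit. Take a node $i$ with $T_{ik},T_{il}>0$ and $k\neq l$. Let $r=T_{ik}+T_{il}$, and let $\alpha,\beta$ be the masses of clusters $k,l$ without node $i$. Give all of $r$ to $k$ or to $l$, with odds
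$$T_{ik}\sqrt{(\alpha+r)\beta}\ :\ T_{il}\sqrt{\alpha(\beta+r)},$$
choosing arbitrarily if both terms vanish. Repeat until no node is split. This takes $O(Nn)$ arithmetic operations and square roots, and it never reads $C$.

**Kullback-Leibler loss.** With the loss used by neighbor embeddings, hard clusterings can lose more.

**Theorem 3.** *For entrywise nonnegative $C$, the gap of $\mathcal F_{\rm KL}$ is at most $2$, both on $\mathcal U_n(h)$ and on $\mathcal U(h,\bar h)$. For every $n\ge2$ and $\varepsilon>0$, there is a symmetric instance with uniform $h,\bar h$ on which both gaps exceed $\frac{2n}{n+1}-\varepsilon$.*

**Related work.** The closest results are [1, Theorem 1 and Corollary 1] and their continuation [2], which covers conditionally positive or negative semidefinite inputs. The hard problem is GW graph coarsening [6], and [7] uses it as an upper bound on the soft problem for general matrices. For simple graphs, Dufour, Naepels and Santoro [8] bound the additive rounding loss by $O(1/N)$. This gives no uniform ratio, since the optimal cost may be of that order or smaller. Beier and Eckstein [9] show that optimal GW quantizers are Voronoi partitions up to ties, and that optimal maps exist for inner products. Other results on deterministic embeddings appear in [10, 11], and [12] compares GW sketching with metric clustering objectives. Geiger and Amjad [13] found numerically a three-point example in which soft clusters win, for a related mutual information criterion.

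The best multiplicative bound that we know how to derive from earlier work is $2$. It comes from comparing a two-sided clustering with separate row and column clusterings, as in [14, 15]. Our upper bound in Theorem 3 adapts that argument, and the new part of that theorem is its optimality. Theorems 1 and 2 show that $2$ is not optimal for the quadratic loss. Their proofs use the classical normal form for two subspaces [16], and the rounding is in the spirit of pipage rounding [17].

## 4 Examples

For $n=2$, let $a$ be the first column of $T$ and $\alpha$ its mass. Then
$$W_T\begin{pmatrix}\sqrt\alpha&\sqrt{1-\alpha}\\ \sqrt{1-\alpha}&-\sqrt\alpha\end{pmatrix}=\big[\sqrt h,\ w\big],\qquad w=\frac{D_h^{-1/2}(a-\alpha h)}{\sqrt{\alpha(1-\alpha)}},$$
with $w=0$ if a cluster is empty. The $2\times 2$ factor is orthogonal. Our first three examples take $G=uu^\top-y\,zz^\top$, where $u,z,\sqrt h$ are orthonormal. By (1),
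$$\mathcal F(T)=1+y^2-\ell^2,\qquad\mathcal F_d(T)=1+y^2-\max(\ell,0)^2,\qquad \ell=(u^\top w)^2-y\,(z^\top w)^2.\tag{5}$$
When $\bar h=(\frac12,\frac12)$, the couplings are given by $T_{i1}=h_i(1+\sigma_i)/2$ with $\sigma\in[-1,1]^N$ and $h^\top\sigma=0$. In that case $w=D_h^{1/2}\sigma$.

**Four nodes: proof of Theorem 1(ii).** Let $t=t_\star$, $\bar h=(\frac12,\frac12)$ and
$$h=\tfrac12(1-t,t,t,1-t),\quad u=\tfrac1{\sqrt2}(1,0,0,-1),\quad z=\tfrac1{\sqrt2}(0,1,-1,0),\quad y=\frac{t(1-t)}{\delta+t^2}\in(0,1).$$
Then
$$\ell=(1-t)\Big(\frac{\sigma_1-\sigma_4}2\Big)^2-yt\Big(\frac{\sigma_2-\sigma_3}2\Big)^2,$$
subject to $(1-t)(\sigma_1+\sigma_4)+t(\sigma_2+\sigma_3)=0$. The soft choice $\sigma=(1,0,0,-1)$ has $\ell=1-t$.

An extreme point has at least three coordinates equal to $\pm1$. There are two cases.

- If $|\sigma_1|=|\sigma_4|=1$, then $t<\frac12$ forces $\sigma_1=-\sigma_4$ and $\sigma_2=-\sigma_3=\pm1$. So $\ell=1-t-yt>0.46$.
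- Otherwise $|\sigma_2|=|\sigma_3|=1$ and $|\sigma_1|\ne|\sigma_4|$, which forces $\sigma_2=\sigma_3$. Then $|\sigma_1+\sigma_4|=2t/(1-t)$ and $|\sigma_1-\sigma_4|=2-|\sigma_1+\sigma_4|$. So $\ell=(1-2t)^2/(1-t)<\frac13$.

The best extreme cost is thus $c_{\rm ext}=1+y^2-(1-t-yt)^2$, and the soft choice costs $c_{\rm soft}=1+y^2-(1-t)^2>0$. Our value of $y$ satisfies $(1-t-yt)^2+\delta y^2=\delta(1-t)^2/(\delta+t^2)$. Hence
$$c_{\rm ext}-\rho_\star c_{\rm soft}=\frac{t^2(1-t)^2}{\delta+t^2}-\delta t(2-t)=-\frac{t\,\psi(t)}{\delta+t^2}=0.$$
The gap is therefore at least $\rho_\star$, and Theorem 1(i) gives equality. ∎

**Balanced partitions: proof of Theorem 1(iii).** First take $N=8$, uniform weights, $y=\frac35$ and
$$u=\tfrac1{\sqrt6}(1,1,1,0,0,-1,-1,-1),\qquad z=\tfrac1{\sqrt2}(0,0,0,1,-1,0,0,0).$$
The soft choice $\sigma=\sqrt6\,u$ has $\ell=\frac34$ and costs $\frac{319}{400}$. Now let $\sigma$ be a balanced sign vector. If $\sigma_4\ne\sigma_5$, then $\ell=(u^\top w)^2-\frac3{20}\in[-\frac3{20},\frac35]$. If $\sigma_4=\sigma_5$, the other six signs sum to $\pm2$, so $|u^\top\sigma|\le4/\sqrt6$ and $\ell\in[0,\frac13]$. Every balanced partition thus costs at least $1$.

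For general even $n$, call this input $C_0$ and let $C$ be block diagonal with $n/2$ blocks $C_0+\mu\mathbf 1\mathbf 1^\top$. If a cluster meets two blocks, its principal submatrix contains a zero and an entry $\mu+O(1)$, so the cost tends to infinity with $\mu$. Every other balanced partition bisects each block. A coupling that gives each block two prototypes of its own costs $(2/n)^2$ times the sum of the corresponding costs for $C_0$, whatever $\mu$ is. The ratio $400/319$ therefore persists for large $\mu$. ∎

**Three nodes: proof of Theorem 2(ii).** Let $h=(\frac{1-\tau}2,\tau,\frac{1-\tau}2)$ and $u=(1,0,-1)/\sqrt2$, and let $z$ complete the orthonormal basis. Separating the end nodes and splitting the middle node evenly gives $w=\sqrt{1-\tau}\,u$, so $\ell=1-\tau$.

For a partition into two nonempty sets, $W_T$ has orthonormal columns, so $w$ is a unit vector in the span of $u,z$. Isolating an end node gives $(u^\top w)^2=1/(1+\tau)$, and isolating the middle node gives $u^\top w=0$. Including the trivial partition, the hard couplings have
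$$\ell\in\Big\{\frac{1-\tau y}{1+\tau},\ -y,\ 0\Big\}.$$
For $\tau=\frac16$ and $y=\frac7{10}$, equation (5) gives a gap of at least
$$\frac{1.49-(53/70)^2}{1.49-(5/6)^2}=\frac{10107}{8771}>1.152 .$$
For $0<y\le\frac12$ and $\tau=y/2$, all three values satisfy $|\ell|<1-\tau$, so no hard coupling is optimal. ∎

**Two partitions: equality in Theorem 2(iii).** Let $N$ be a multiple of four, $n=4$ and $h$ uniform. Let $u,z$ be orthogonal balanced sign vectors divided by $\sqrt N$, and let $G=uz^\top+zu^\top$. Let $T_1$ send nodes to prototypes $1,2$ according to the sign of $u$. Let $T_2$ send them to prototypes $3,4$ according to the sign of $z$. Then $f(W_{T_1})=f(W_{T_2})=0$, so both cost $\|G\|^2$. Their midpoint $T$ has $W_TW_T^\top=\sqrt h\sqrt h^\top+\frac12(uu^\top+zz^\top)$, so it costs $\frac34\|G\|^2$. ∎

**Heavy loops: the lower bound in Theorem 3.** Fix $n\geq 2$ and let $m\to\infty$. Take $n$ groups of $m$ ordinary nodes, together with $n$ special nodes, so that $N=n(m+1)$. Set

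- $C_{ij}=0$ if $i,j$ lie in the same group, including $i=j$;
- $C_{ii}=c:=m\log m$ if $i$ is special;
- $C_{ij}=1$ otherwise.

The weights are uniform, and all costs below are multiplied by $N^2$.

For the soft coupling, send group $k$ to prototype $k$ and spread each special node evenly. Its proportions are uniform. Take $\bar C_{kk}=1/m$ and $\bar C_{kl}=1$ for $k\ne l$. Pairs of ordinary nodes cost $nm$ in total. At most $2nN$ off-diagonal pairs involve a special node, and each costs at most $\log m$. Each special loop costs at most $c\log c+(c/n)\log m$. The total is at most $(n+1+o(1))\,c\log m$.

Now take any hard coupling and any $\bar C\geq 0$. We use the identity
$$\min_{b\ge0}\ L_{\rm KL}(x,b)+\nu L_{\rm KL}(0,b)=x\log(1+\nu),\tag{6}$$
whose minimizer is $b=x/(1+\nu)$. For each group, select a cluster containing at least $m/n$ of its nodes.

If two groups select the same cluster, its principal submatrix has at least $(m/n)^2$ zeros and at least $(m/n)^2$ ones. By (6), the cost is at least $(m/n)^2\log2$, which is of larger order than $c\log m$.

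Otherwise every cluster is selected, so the principal submatrix of each cluster has at least $(m/n)^2$ zeros. Charge each special node for its loop and for a $1/n$ share of the cost of these zeros in its cluster. By (6), the total is at least $nc\log(1+m^2/n^3)=(2n-o(1))\,c\log m$.

The ratio is thus at least $2n/(n+1)-o(1)$. Since $n$ divides $N$, the extreme points of $\mathcal U(h,\bar h)$ are hard, so the bound holds on both polytopes. ∎

## 5 Concluding Remarks

The exact optimality of hard clusterings can fail under a small indefinite perturbation, but for the quadratic loss the cost never rises by more than $25.5\%$. We have not determined the worst-case quadratic gap for free proportions, which lies between $1.152$ and $\rho_\star$. We suspect that it is close to the lower end. Theorem 3 concerns an unconstrained target matrix, and the gap for targets parametrized by t-SNE kernels is also open.

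## A Gromov-Wasserstein Barycenter as an Approximately Concave Problem

In the appendices we write $\rho=\rho_\star$. Theorems 1(i) and 2(i) both rest on the following inequality.

**Proposition 1.** *Let $G\in\mathbb R^{N\times N}$, let $M\in\mathbb R^{N\times n}$ be a random contraction, and let $\varphi$ be $f$ or $f_d$. Then*
$$\mathbb E\,\varphi(M)+\delta\|G\|^2\ge\rho\,\varphi(\mathbb EM).\tag{7}$$
*Equivalently, $\|G\|^2-\mathbb E\,\varphi(M)\le\rho\,\big(\|G\|^2-\varphi(\mathbb EM)\big)$.*

We first prove two scalar inequalities. Put
$$v_\star=t_\star(1-t_\star),\qquad \lambda=\frac{\rho v_\star}{\delta(\rho-2v_\star)},\qquad\eta=\frac{t_\star}{\delta+t_\star^2}.$$
By (3), we have $v_\star<0.2$, $0<\lambda<1.2$ and $0<\eta<1$.

**Lemma 1.** *For $t_1,t_2\in[0,1]$, define*
$$p=\sqrt{(1-t_1)(1-t_2)},\quad q=\sqrt{t_1t_2},\quad v_i=t_i(1-t_i),\quad g=\lambda\,\frac{v_1+v_2}2,\quad\omega=1-\eta+\eta p .$$
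*Then for all real $x,y,s,s'$,*
$$(px-qy)^2+\delta(x^2+y^2)\ge\rho\,\big(2pxs+2qys'-s^2-s'^2-2gss'\big),\tag{8}$$
$$2\omega px\,(px-qy)-(\omega px)^2+\delta(x^2+y^2)\ge\rho\,p^2x^2.\tag{9}$$

*Proof of (8).* Let $P=p^2$ and $Q=q^2$. The left side is a positive definite form in $(x,y)$ with determinant $\Delta=\delta(P+Q+\delta)$. Minimizing the difference of the two sides over $(x,y)$ leaves $\frac\rho\Delta\,(s,s')\Lambda(s,s')^\top$, where
$$\Lambda=\begin{pmatrix}\Delta-\rho P(Q+\delta)&g\Delta-\rho PQ\\ g\Delta-\rho PQ&\Delta-\rho Q(P+\delta)\end{pmatrix}.$$
It suffices to show that $\Lambda$ has positive trace and nonnegative determinant.

We have $PQ=v_1v_2\le\frac1{16}$, so $P+Q\ge2pq\ge8PQ$. Using (3),
$$\operatorname{Tr}\Lambda=2\delta^2+\delta(1-\delta)(P+Q)-2\rho PQ\ge\frac18-\frac{2.52-1.5}{16}>0 .$$

For the determinant, let $e=1-P-Q=v_1+v_2+(t_1-t_2)^2$. Expanding with $\Delta=(P+\delta)(Q+\delta)-PQ=\delta(\rho-e)$ gives
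$$\begin{aligned}\frac{\det\Lambda}\Delta&=\Delta(1-g^2)-\rho\delta(P+Q)+\rho(\rho-2+2g)PQ\\&=\delta(\delta+g^2)\,e-\delta\rho g^2-\rho(1-\delta-2g)\,v_1v_2 .\end{aligned}$$
Let $v=(v_1+v_2)/2\le\frac14$. Then $e\ge2v$ and $v_1v_2\le v^2$. Also $2g=2\lambda v<0.6<1-\delta$. Hence
$$\frac{\det\Lambda}\Delta\ge v\,\chi(v),\qquad\chi(v)=2\delta^2-\rho(1-\delta+\delta\lambda^2)\,v+2\lambda(\delta\lambda+\rho)\,v^2,$$
with equality when $t_1=t_2$.

On the diagonal $t_1=t_2=t$, where $v=t(1-t)$, we have
$$\Lambda_{11}=t\,\psi(t),\qquad\Lambda_{12}=v\,\big(\lambda\delta(\rho-2v)-\rho v\big).$$
At $t_\star$, the first entry has a double zero by (4), and the second vanishes by the choice of $\lambda$. So $\det\Lambda$ and its derivative in $t$ vanish there. Since $\Delta$, $v$ and $dv/dt$ are nonzero at $t_\star$, the quadratic $\chi$ has a double root at $v_\star$. Its leading coefficient is positive, so $\chi\ge0$ everywhere. Thus $\det\Lambda\ge0$ for all $t_1,t_2$. ∎

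*Proof of (9).* Minimizing the difference of the two sides over $y$ leaves $x^2$ times
$$\delta(1-p^2)-p^2\big((1-\omega)^2+\omega^2q^2/\delta\big).$$
Put $t=1-p$, so that $\omega=1-\eta t$. Cauchy-Schwarz gives $p+q\le 1$, that is, $q\le t$. The expression is nonnegative for $t\in\{0,1\}$. For $0<t<1$ it is at least $t^2(1-t)^2\zeta(t)$, where
$$\begin{aligned}\zeta(t)&=\frac{\delta(2-t)}{t(1-t)^2}-\eta^2-\frac{(1-\eta t)^2}\delta\\&=\frac{\psi(t)}{t(1-t)^2(\delta+t^2)}-\frac{\delta+t^2}\delta\Big(\eta-\frac t{\delta+t^2}\Big)^2 .\end{aligned}$$
The second form and (4) give $\zeta(t_\star)=\zeta'(t_\star)=0$. In the first form, write $\frac{2-t}{t(1-t)^2}=\frac2t+\frac2{1-t}+\frac1{(1-t)^2}$. Then
$$\zeta''(t)\ge4\delta\big(t^{-3}+(1-t)^{-3}\big)-2\eta^2/\delta\ge16-8>0 .$$
So $\zeta$ is convex on $(0,1)$, with minimum $0$. ∎

The cross term $gss'$ in (8) disappears when we sum over the entries of two matrices whose product is zero. This lets us pass to matrices with no loss in the constant.

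**Lemma 2.** *Let $G=G_+-G_-$ be a symmetric matrix, split into its positive and negative parts. Let $M$ be a contraction, and put $A=M^\top G_+M$ and $A'=M^\top G_-M$.*

*(a) For all symmetric $S,S'$ with $SS'=0$,*
$$\|M^\top GM\|^2+\delta\|G\|^2\ge\rho\,\big(2\langle A,S\rangle+2\langle A',S'\rangle-\|S\|^2-\|S'\|^2\big).$$

*(b) There is $R\succeq0$ such that $2\langle M^\top GM,R\rangle-\|R\|^2+\delta\|G\|^2\ge\rho\,\|A\|^2$.*

*Proof of Lemma 2.* Let $\Pi$ be the orthogonal projector onto the range of $G_+$, and let $\Gamma=M^\top\Pi M$. Both claims are invariant under an orthogonal change of basis in the domain of $M$. We may therefore assume that $\Gamma=\operatorname{diag}(1-t_i)$, with $t_i\in[0,1]$.

Since $M^\top(I-\Pi)M\preceq I-\Gamma$, there are contractions $V,V'$ with
$$\Pi M=V\Gamma^{1/2},\qquad(I-\Pi)M=V'(I-\Gamma)^{1/2}.$$
Let $X=V^\top G_+V$ and $Y=V'^\top G_-V'$. Write $p_{ij},q_{ij},g_{ij},\omega_{ij}$ for the quantities of Lemma 1 at $(t_i,t_j)$. Then $M^\top GM=A-A'$ and
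$$A_{ij}=p_{ij}X_{ij},\qquad A'_{ij}=q_{ij}Y_{ij},\qquad\|X\|^2+\|Y\|^2\le\|G_+\|^2+\|G_-\|^2=\|G\|^2 .$$

For (a), apply (8) to $(X_{ij},Y_{ij},S_{ij},S'_{ij})$ and sum over $i,j$. The cross terms vanish, because
$$\sum_{ij}g_{ij}S_{ij}S'_{ij}=\lambda\sum_it_i(1-t_i)\,(SS')_{ii}=0 .$$

For (b), take $R=(1-\eta)A+\eta\,\Gamma^{1/2}A\Gamma^{1/2}\succeq0$. Its entries are $R_{ij}=\omega_{ij}p_{ij}X_{ij}$. Apply (9) to $(X_{ij},Y_{ij})$ and sum over $i,j$. ∎

*Proof of Proposition 1.* Let $W=\mathbb EM$. For $H,S\succeq0$, the map $M\mapsto\langle M^\top HM,S\rangle=\|H^{1/2}MS^{1/2}\|^2$ is convex. We use this in both cases.

*The case $\varphi=f$.* Suppose first that $G$ is symmetric. Split $W^\top GW=S-S'$ into its positive and negative parts. The function
$$\Phi(M)=2\langle M^\top G_+M,S\rangle+2\langle M^\top G_-M,S'\rangle-\|S\|^2-\|S'\|^2$$
is convex. Since $G_+\succeq G$ and $G_-\succeq-G$, we have $\Phi(W)\ge\|S\|^2+\|S'\|^2=f(W)$. Lemma 2(a) and Jensen's inequality give
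$$\mathbb Ef(M)+\delta\|G\|^2\ge\rho\,\mathbb E\Phi(M)\ge\rho\,\Phi(W)\ge\rho f(W).$$
For general $G$, apply this to the symmetric matrix $\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$ and the contraction $\left(\begin{smallmatrix}M&0\\0&M\end{smallmatrix}\right)$. Every term of (7) is doubled.

*The case $\varphi=f_d$.* Replacing $G$ by its symmetric part preserves $f_d$ and does not increase $\|G\|$, so assume that $G$ is symmetric. Let $B=OSO^\top$ attain $f_d(W)$, where $S\succeq0$ and $O$ has $\min(d,n)$ orthonormal columns. Apply Lemma 2(b) to the contraction $MO$, for which $A=O^\top M^\top G_+MO$. The matrix $ORO^\top$ is feasible for $f_d(M)$, so
$$f_d(M)+\delta\|G\|^2\ge\rho\|A\|^2\ge\rho\,\big(2\langle A,S\rangle-\|S\|^2\big)=\rho\,\big(2\langle M^\top G_+M,B\rangle-\|B\|^2\big).$$
The right side is convex in $M$ and is at least $\rho f_d(W)$ at $M=W$. Jensen's inequality concludes. ∎

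***Proof of Theorem 1.*** On $\mathcal U(h,\bar h)$ the map $T\mapsto W_T$ is linear. Proposition 1 with $M=W_{\widehat T}$, together with (1), gives the inequality in (i). Writing an optimal coupling as a mean of extreme points then bounds the gap. Parts (ii) and (iii) were proved in Section 4. ∎

## B Rounding Semi-relaxed Couplings

**Lemma 3.** *For every $T\in\mathcal U_n(h)$, there are a random hard coupling $\widehat T$ and a random contraction $K\in\mathbb R^{n\times n}$ such that $\mathbb E[W_{\widehat T}K]=W_T$.*

*Proof of Lemma 3.* We use induction on the number of nonzero entries of $T$. If $T$ is hard, take $\widehat T=T$ and $K=I$.

Otherwise choose $T_{ik},T_{il}>0$ with $k\ne l$, and let $r$ be their sum. For $s\in[0,1]$, obtain $T(s)$ by replacing these two entries with $sr$ and $(1-s)r$. Thus $T=T(\bar s)$ for $\bar s=T_{ik}/r$. Let $a_s,b_s$ be columns $k,l$ of $T(s)$, with masses $\alpha_s,\beta_s$. These four quantities are affine in $s$, while $c=a_s+b_s$ and $m=\alpha_s+\beta_s$ are constant.

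Let $O_s$ be the orthogonal matrix that fixes the other coordinates and acts on coordinates $k,l$ by
$$\frac1{\sqrt m}\begin{pmatrix}\sqrt{\alpha_s}&\sqrt{\beta_s}\\ \sqrt{\beta_s}&-\sqrt{\alpha_s}\end{pmatrix}.$$
Column $k$ of $W_{T(s)}O_s$ is $D_h^{-1/2}c/\sqrt m$. So only column $l$, which we call $w_s$, depends on $s$. With $\gamma_s=\sqrt{\alpha_s\beta_s}$,
$$\gamma_sw_s=D_h^{-1/2}(m\,a_s-\alpha_sc)/\sqrt m .$$
This also holds when $\gamma_s=0$, since both sides then vanish. The right side is affine in $s$, and $\gamma_{\bar s}>0$. Hence
$$w_{\bar s}=\theta_0w_0+\theta_1w_1,\qquad\theta_0=\frac{(1-\bar s)\gamma_0}{\gamma_{\bar s}},\qquad\theta_1=\frac{\bar s\,\gamma_1}{\gamma_{\bar s}} .$$
The geometric mean is concave, so $\kappa=\theta_0+\theta_1\le1$.

Draw $\epsilon\in\{0,1\}$ with probabilities $\theta_\epsilon/\kappa$, or arbitrarily if $\kappa=0$. These are the odds given in Section 3. Let $J$ be the identity matrix with its $(l,l)$ entry replaced by $\kappa$. Comparing columns gives $\mathbb E[W_{T(\epsilon)}O_\epsilon J]=W_TO_{\bar s}$. Thus $W_T=\mathbb E[W_{T(\epsilon)}K_1]$ for the contraction $K_1=O_\epsilon JO_{\bar s}^\top$.

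Both $T(0)$ and $T(1)$ have fewer nonzero entries than $T$. By induction, $W_{T(\epsilon)}=\mathbb E[W_{\widehat T}K_2\mid\epsilon]$ with $\widehat T$ hard and $K_2$ a contraction. Take $K=K_2K_1$. ∎

***Proof of Theorem 2.*** (i) For every contraction $K$, we have $f(MK)\le f(M)$. We also have $f_d(MK)\le f_d(M)$, because $KBK^\top$ is feasible whenever $B$ is, and its norm is no larger. Apply Proposition 1 to the random contraction $W_{\widehat T}K$ of Lemma 3. This gives
$$\|G\|^2-\mathbb E\,\varphi(W_{\widehat T})\le\|G\|^2-\mathbb E\,\varphi(W_{\widehat T}K)\le\rho\,\big(\|G\|^2-\varphi(W_T)\big),$$
which is the claim by (1). If $C\succeq0$, then $f_d$ is a maximum of convex functions and $f=f_n$. Jensen's inequality then replaces Proposition 1 and gives the factor $1$.

(iii) Let $U_T=W_TW_T^\top$. Then $0\preceq U_T\preceq I$ and
$$f(W_T)=\operatorname{vec}(G)^\top(U_T\otimes U_T)\operatorname{vec}(G).$$
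For every $x$, the function $x^\top U_Tx=\sum_k(x^\top D_h^{-1/2}T_{:,k})^2/\bar h_k$ is a sum of quadratic-over-linear terms (with $0/0=0$), so it is convex in $T$. With $U=U_{\widehat T}$ and $T=\mathbb E\widehat T$, this gives $\bar U:=\mathbb EU\succeq U_T$.

On $[0,1]^2$ we have $a^2-ab+b^2\le1$, that is, $3ab+1\ge(a+b)^2$. Apply this to the commuting matrices $U\otimes I$ and $I\otimes U$, and call their sum $H$. Then
$$3\,\mathbb E[U\otimes U]+I\succeq\mathbb E[H^2]\succeq(\mathbb EH)^2\succeq4\,\bar U\otimes\bar U\succeq4\,U_T\otimes U_T .$$
The second step uses $\mathbb E(H-\mathbb EH)^2\succeq0$, and the third uses $(\bar U\otimes I-I\otimes\bar U)^2\succeq0$. Evaluating at $\operatorname{vec}(G)$ gives $3\,\mathbb Ef(W_{\widehat T})+\|G\|^2\ge4f(W_T)$, which is the claimed inequality by (1).

Part (ii) and the equality case of (iii) were proved in Section 4. ∎

**Extension to fused GW.** With the quadratic loss and a feature matrix $X$, the fused model of [1] adds a multiple of the K-means cost $\|D_h^{1/2}X\|^2-\|W_T^\top D_h^{1/2}X\|^2$. The map $M\mapsto\|M^\top D_h^{1/2}X\|^2$ is convex and does not increase under $M\mapsto MK$. By Lemma 3, our rounding does not increase the added cost in expectation. The bound $\rho_\star$ therefore also holds for fused GW-PCA, for every value of the trade-off parameter.

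## C Upper Bound for the Kullback-Leibler Loss

***Proof of Theorem 3.*** The lower bound was proved in Section 4. For the upper bound, write $L=L_{\rm KL}$ and define the one-sided costs
$$\mathcal A_1(T)=\inf_{F>0}\sum_{ijk}L(C_{ij},F_{kj})\,T_{ik}h_j,\qquad\mathcal A_2(T)=\inf_{F>0}\sum_{ijl}L(C_{ij},F_{il})\,h_iT_{jl}.$$
Both are infima of linear functions of $T$, so they are concave.

Draw $(i,k)$ and $(j,l)$ independently from $T$, and put
$$\xi=C_{ij},\qquad\xi_1=\mathbb E[\xi\mid k,j,l],\qquad\xi_2=\mathbb E[\xi\mid i,k,l],\qquad\xi_0=\mathbb E[\xi\mid k,l].$$
By independence, $\xi_1$ depends only on $(k,j)$, and $\xi_2$ depends only on $(i,l)$.

For a nonnegative random variable $Y$, the minimum of $\mathbb EL(Y,b)$ over $b\ge0$ is attained at $b=\mathbb EY$. Its value is $\mathbb E\phi(Y)-\phi(\mathbb EY)$, where $\phi(x)=x\log x$. Applying this conditionally gives $\mathcal A_r(T)=\mathbb EL(\xi,\xi_r)$ and
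$$\mathcal F_{\rm KL}(T)=\mathbb E\phi(\xi)-\mathbb E\phi(\xi_0)=\mathcal A_r(T)+\mathbb EL(\xi_r,\xi_0),\qquad r=1,2 .$$
In particular, $\mathcal F_{\rm KL}\ge\max(\mathcal A_1,\mathcal A_2)$.

Moreover, $(\xi_1,\xi_0)=\mathbb E[(\xi,\xi_2)\mid k,j,l]$. Since $L$ is jointly convex, $\mathbb EL(\xi_1,\xi_0)\le\mathbb EL(\xi,\xi_2)=\mathcal A_2(T)$. Therefore
$$\mathcal F_{\rm KL}\le\mathcal A_1+\mathcal A_2\le2\,\mathcal F_{\rm KL}.$$
On either polytope, the concave function $\mathcal A_1+\mathcal A_2$ is minimized at an extreme point. At that point, $\mathcal F_{\rm KL}$ is at most twice its minimum. ∎
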